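# How much must a dynamic program lose in linearizing the cuts of a graph?

Claude

*Autonomous unpublished manuscript*

## Abstract

The bisection algorithm of Feige and Krauthgamer replaces the cost of a cut by a larger *charge*, the minimum of a family of linear functions that a dynamic program can search. Such a charge can stay within a factor $O(\log n)$ of the cost. We ask whether a better dynamic program can lose less. Our model is a $(\min,+)$ circuit that may depend arbitrarily on the graph and adds only subproblems on disjoint vertex sets.

We prove that on the $n$-vertex hypercube, every such circuit of size $s$ that approximates the costs of all bisections loses a factor $\Omega(\log n/\log\log s)$. Hence the logarithmic loss is optimal up to $O(\log\log n)$ at polynomial size, and a constant loss requires size $\exp(n^{\Omega(1)})$. The bound survives an additive error of a small constant fraction of the edges. With that error allowed it is nearly tight: for every graph there exists a circuit of loss $\alpha\ge64$ and size $\exp(O(n^{O(\log\alpha/\alpha)}\log n))$. Charges defined by a dominating graph of treewidth $n^{1-\epsilon}$ cannot achieve this tradeoff, as they lose $\Omega_\epsilon(\log n)$ on the hypercube.

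## 1 Introduction

Let $G(V,E)$ be a graph with $n$ vertices and total edge weight $m$. A *cut* is a coloring of $V$ in white and black, which we identify with its white set $S$. Its *cost* $\mathrm{cut}(S)$ is the weight of the bichromatic edges. It is a *bisection* if $|S|=n/2$.

Feige and Krauthgamer [FK00] approximate the minimum bisection by decomposing $G$ recursively and labeling the decomposition tree. Each labeling gives an upper bound on the cost that is linear in the colors of the vertices, and a dynamic program minimizes over labelings and bisections together. They remark that the algorithm linearizes a quadratic objective at a polylogarithmic loss. We ask how much of this loss is due to their decomposition and labelings, and how much is due to dynamic programming itself.

**Definition (program).** A *program* for $G$ is an acyclic circuit whose input is a cut. Each gate has a *scope*, which is a nonempty subset of $V$, and is of one of four kinds.

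- A *literal* names a vertex $v$ and a color. Its scope is $\{v\}$. Its value is $0$ if $v$ has this color and $\infty$ otherwise.
- A *shift* adds a real constant to one gate and keeps its scope.
- A *sum* adds two gates with disjoint scopes. Its scope is their union.
- A *minimum* takes the smaller of two gates with the same scope and keeps this scope.

The output gate has scope $V$, and its value $P(S)$ is the *charge* of $S$. The *size* is the number of gates. The program is *sound* if $P(S)\ge\mathrm{cut}(S)$ for every bisection $S$. A sound program has *loss* $\alpha$ and *slack* $\eta$ if every bisection satisfies
$$P(S)\le\alpha\cdot\mathrm{cut}(S)+\eta m .$$
The slack is zero unless we mention it.

Gates play the role of table entries. A bisection of minimum charge can be found in time polynomial in the size, by recording at each gate the number of white vertices in its scope. The essential restriction is that summands have disjoint scopes. Equal scopes at a minimum can be arranged by padding, at a factor $O(n)$ in size. A program need not follow a single decomposition, its states need not be colors of anything, and we put no limit on the time spent constructing it.

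### 1.1 Previous work

The charge of [FK00], minimized over their family of labelings, is a program of polynomial size. Their analysis does not use the optimality of the bisection being charged. With exact min-ratio cuts as divide steps, it gives loss $O(\log n)$. Räcke [Räc08] obtains loss $O(\log n)$ in polynomial time from a list of trees, which yields an $O(\log n)$ approximation for minimum bisection. Räcke and Shah [RS14] show that one tree gives loss $O(\log n\log\log n)$, and Hajiaghayi [Haj27] improves this to $O(\log n)$.

For trees, and for distributions over trees, a loss of $\Omega(\log n)$ on general cuts is necessary; see [Haj27]. The examples there have treewidth two, so they have exact programs of linear size. For distances in place of cuts, Carroll and Goel [CG04] give lower bounds against hosts of small treewidth, and Le [Le26] shows that logarithmic treewidth suffices for planar graphs. We know of no earlier superconstant lower bound on the loss of general programs.

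Programs are the weighted form of decomposable negation normal form circuits (DNNFs) [Dar01], for which lower bounds are usually proved by rectangle covers [BCMS16]. De Colnet and Mengel [CM20] study approximation by deterministic DNNFs, with error measured by the number of misclassified inputs. Korhonen [Kor21] shows that treewidth governs the size of exact tropical circuits for independent sets in a fixed graph of bounded degree. Jukna and Seiwert [JS20] prove lower bounds for approximating tropical circuits in which the weights of the instance are the variables. Here the weighted graph is known in advance.

Our upper bound uses eigenspace enumeration [Kol11] and follows the plan of Arora, Barak and Steurer [ABS15], who split a graph into parts with few small Laplacian eigenvalues. Their analysis would give an exponent of order $\alpha^{-1/3}$ where we obtain $\log\alpha/\alpha$. Moshkovitz and Shapira [MS15] prove limits on decompositions of that kind. Our lower bound applies to every program, spectral or not.

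### 1.2 Our results

The Hamming graph $K_q^d$ has vertex set $\{0,\dots,q-1\}^d$ and a unit edge between any two vertices that differ in exactly one coordinate. The hypercube is $K_2^d$. Our main result says that a small program cannot even distinguish very cheap bisections from those that cut a constant fraction of the edges.

**Theorem 1** *Let $G=K_q^d$ with $q$ even and $d\ge42$, and let $8/d\le\delta\le1$. If a sound program of size $s$ charges at most $m/2500$ to every bisection of cost at most $\delta m$, then*
$$\ln s\ \ge\ n^{\delta/24}/40000 .$$

We have not optimized the constants. Taking $\delta=1/(5000\alpha)$ gives the following.

**Corollary 1** *For even $q$ and $1\le\alpha\le d/40000$, every program for $K_q^d$ with loss $\alpha$ and slack at most $1/5000$ has size $\exp(\Omega(n^{1/(120000\alpha)}))$. In particular, a program of size $s$ for the hypercube has loss $\Omega(\log n/\log\log s)$.*

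Thus even quasi-polynomial programs improve on the worst-case loss of [FK00, Räc08] by at most a factor $O(\log\log n)$.

This is a statement about charges, not a hardness result for minimum bisection: a tiny program can be built around one known optimal solution. However, the obstruction remains if the guarantee is required only for nearly optimal bisections.

**Corollary 2** *Let $n=2^d$, $0<\epsilon\le1$ and $1\le\alpha\le\epsilon d/40000$. There is a weighted $n$-vertex graph, with minimum bisection cost $b$, for which the following holds. Every sound program that charges at most $\alpha b$ to all bisections of cost at most $(1+\epsilon)b$ has size $\exp(\Omega(n^{\Omega(\epsilon/\alpha)}))$.*

When slack is allowed, no graph is much harder than the hypercube.

**Theorem 2** *Let $\alpha\ge64$ and $0<\eta\le1$. For every graph with nonnegative edge weights and $n\ge2$ there exists a program satisfying $\mathrm{cut}(S)\le P(S)\le\alpha\cdot\mathrm{cut}(S)+\eta m$ for all cuts $S$. Its size is $\exp(O(R\log n))$, where $R=n^{O(\log\alpha/(\alpha\eta^2))}$.*

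For fixed slack $0<\eta\le1/5000$, fixed $\alpha\ge64$ and large $n$, the worst-case size is therefore between $\exp(n^{\Omega(1/\alpha)})$ and $\exp(n^{O(\log\alpha/\alpha)})$. Theorem 2 is an existence statement, and we claim no running time for the construction. On the hypercube no slack is needed, and on $K_q^d$ with $q\ge d$ the factor $\log\alpha$ disappears as well (Proposition 8).

The charges of [FK00, Räc08, RS14, Haj27] have a special form. A *network* is a weighted graph $N$ whose vertex set contains $V$. It charges to $S$ the minimum cost $N(S)$ of a cut of $N$ that extends $S$. It is *dominating* if $N(S)\ge\mathrm{cut}(S)$ for all $S\subseteq V$. The charge of [FK00] comes from a dominating network of treewidth $O(\log n)$, whose extra vertices are the marked nodes of the decomposition tree. Allowing far more labels of this kind does not help.

**Theorem 3** *For every $0<\epsilon<1$ there is $c>0$ with the following property. Let $G$ consist of $t\ge1$ disjoint copies of $K_2^d$, where $d\ge4/\epsilon$, and consider dominating networks of treewidth at most $2^{(1-\epsilon)d}-1$.*

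*(a) For every distribution over such networks, some bisection of cost $m/d$ has expected charge at least $cm$.*

*(b) For every list of fewer than $e^{ct}$ such networks, some bisection of cost $m/d$ is charged at least $cm$ by all of them.*

With $t=1$, a network of treewidth about $n^{1-\epsilon}$ loses $\Omega_\epsilon(\log n)$ on the hypercube, although a program of size $\exp(n^{\epsilon})$ loses only a constant. With $t=2^d$, a logarithmic loss also holds for the best of $\exp(\Omega(\sqrt n))$ networks of treewidth $n^{0.49}$.

Two questions remain open. We do not know whether the slack in Theorem 2 can be removed for all graphs, or where the best loss at polynomial size lies between $\log n/\log\log n$ and $\log n$.

### 1.3 Conventions and notation

Logarithms, and the entropy $H(\cdot)$, are in base 2, and $\ln$ is the natural logarithm. We write $c_{uv}$ for the weight of an edge and $\deg(v)$ for the weighted degree of a vertex. The cost of a cut $S$ within the subgraph induced on $U$ is $\mathrm{cut}_U(S)$.

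A *derivation* is obtained by starting at the output gate and descending to one input of every minimum and to all inputs of every other gate. It is a tree in which no gate repeats. The leaves below a gate are literals, one for each vertex of its scope. A derivation therefore specifies a cut, and its *price* is the sum of its shifts. The charge $P(S)$ is the least price of a derivation of $S$. Note that every program has size $s\ge n$.

## 2 Overview and techniques

The usual argument against decomposable circuits splits a derivation into two balanced parts and exchanges one part with that of another derivation. This cannot prove Theorem 1. If the parts are two halves of the hypercube, any exchange cuts at most $m/d$ additional edges between them. Our proof exchanges many parts at once, in three stages.

**Stage 1: Fragmenting.** We split a derivation into about $\sqrt n$ fragments, each coloring at most $\sqrt n$ vertices and attached to the rest at no more than two gates. However the program chooses its scopes, at least half the edges run between different fragments.

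**Stage 2: Resampling.** We draw a random cheap bisection and take its best derivation. We then replace each fragment, independently, by a random fragment that is used in the same position. The expected price does not change. By soundness, the new bisection is still fairly cheap, so few edges between fragments are cut. Since the fragments are independent, most vertices must have a nearly deterministic color. In other words, the two gates at which a fragment is attached, together with its number of white vertices, *predict* its coloring.

**Stage 3: Counting predictions.** A program of size $s$ makes only $O(s^3)$ predictions. We choose the random bisection so that any fixed prediction, on any set of about $\sqrt n$ vertices, succeeds with probability $\exp(-n^{\Omega(\delta)})$. The bisection is a parity of sparsely chosen subcubes, a variant of Talagrand's random DNF [Tal96]. Small subcubes cut few edges, yet they break every large set into many pieces that are flipped independently.

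**The upper bound.** Theorem 2 constructs predictions instead of ruling them out. If a part of the graph has few small eigenvalues, then every cheap cut of it is close to a member of a short list. We obtain such parts by minimizing energy minus entropy over all fractional partitions of $V$. Optimality forces a log-Sobolev inequality in each part, by the classical ground state transformation. This limits the number of small eigenvalues through hypercontractivity, a connection used for example in [BBH+12]. The fractional partition is rounded only once, which avoids the losses of a recursion.

## 3 The lower bound

In this section we prove Theorem 1 and Corollary 2. Section 3.1 defines the random bisection, Section 3.2 splits derivations, and Section 3.3 carries out the resampling. The proof that the bisection is hard to predict is deferred to Section 3.4. Throughout, $G=K_q^d$ has degree $D=d(q-1)$, so $m=nD/2$.

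### 3.1 The random bisection

Let $w=\lfloor\delta d/2\rfloor-1$. Since $\delta d\ge8$, we have $w\ge\delta d/4$. A *subcube* is obtained by fixing the values of $w$ of the first $d-1$ coordinates. Every vertex lies in $B=\binom{d-1}{w}$ subcubes.

Select each subcube independently with probability $p=1/(2B)$. Color $x$ white if $x_d$ plus the number of selected subcubes containing $x$ is even. Call the resulting cut $S$.

**Lemma 3** *The cut $S$ is always a bisection, and $\Pr[\mathrm{cut}(S)\le\delta m]\ge1/2$.*

**Proof.** Colors alternate along the last coordinate and $q$ is even, so $S$ is a bisection. Each direction contains $m/d$ edges. An edge in one of the first $d-1$ directions has exactly one endpoint in $2Bw/(d-1)$ subcubes, so it is cut with probability at most $w/(d-1)$. Hence the expected cost is at most $(w+1)m/d\le\delta m/2$, and Markov's inequality applies. $\square$

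**Lemma 4** *Fix a set $A\subseteq V$ with $|A|\ge\sqrt n/48$ and a coloring $T$ of $A$. The probability that $S$ disagrees with $T$ on at most $|A|/48$ vertices of $A$ is at most $\exp(-q^{w/6}/10^4)$.*

### 3.2 Fragments

A *fragment* of a derivation is the subtree rooted at a gate $g$, possibly with the subtree rooted at one descendant $g'$ removed. It colors the scope of $g$ minus the scope of $g'$. Replacing it by a fragment of another derivation with the same $g$ and $g'$ again gives a derivation. The next lemma is a standard division of a binary tree.

**Lemma 5** *Every derivation has a family of at most $8\sqrt n$ disjoint fragments, each coloring at most $\sqrt n$ vertices, that together contain all its literals and shifts.*

**Proof.** Let $\rho=\sqrt n/2$, and call a node *heavy* if more than $\rho$ leaves lie below it. Fewer than $n/\rho$ heavy nodes have no heavy child. Each of them has at most $2\rho$ leaves below it, and we take its whole subtree as a fragment. Fewer than $n/\rho$ nodes have two heavy children. These are sums, and we put them in no fragment.

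The other heavy nodes form fewer than $2n/\rho$ vertical paths. Each node on such a path has at most one child that is not heavy. Walk down each path, and close the current segment as soon as the subtrees hanging from it contain more than $\rho$ leaves. A segment with its hanging subtrees is a fragment with at most $2\rho$ leaves. Fewer than $n/\rho$ segments are closed by this rule, and each path has at most one further segment. The total number of fragments is at most $4n/\rho$. $\square$

The *core* $U^\circ$ of a set $U\subseteq V$ consists of its vertices that have at least $D/4$ neighbors outside $U$. The first part of the next lemma is the usual edge-isoperimetric inequality.

**Lemma 6** *The subgraph induced on a nonempty set $U$ has average degree at most $(q-1)\log_q|U|$. If $|U|\le\sqrt n$, then $|U^\circ|\ge|U|/3$.*

**Proof.** Let $x$ be uniform in $U$, and let $\ell_i(x)\in[1,q]$ count the points of $U$ on the line through $x$ in direction $i$. By the chain rule and the concavity of the logarithm,
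$$\log|U|\ \ge\ \sum_iH\big(x_i\mid (x_j)_{j\ne i}\big)\ =\ \sum_i\mathbb E\log\ell_i(x)\ \ge\ \frac{\log q}{q-1}\sum_i\mathbb E[\ell_i(x)-1].$$
The last sum is the average degree. If $|U|\le\sqrt n$, this average is at most $D/2$, so at most two thirds of the vertices have more than $3D/4$ neighbors in $U$. $\square$

### 3.3 Resampling

**Proof.** (of Theorem 1). Suppose that
$$4s^3\exp(-q^{w/6}/10^4)\le1/4. \tag{1}$$
We derive a contradiction. For every bisection of cost at most $\delta m$, fix a derivation of least price and a family of fragments as in Lemma 5. Draw $S$ as in Section 3.1, conditioned on $\mathrm{cut}(S)\le\delta m$.

The *type* of a fragment consists of $g$, of $g'$ if present, and of the number of vertices it colors white. There are at most $s(s+1)(n+1)\le4s^3$ types, and each occurs at most once in a derivation. A type $\tau$ determines the set $U_\tau$ that is colored. We consider only types that occur with positive probability.

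Let $\nu_\tau$ be the distribution of the fragment of type $\tau$, given that $\tau$ occurs. For $v\in U_\tau$, let $T_\tau(v)$ be a most likely color of $v$ under $\nu_\tau$, and let $e_\tau(v)\le1/2$ be the probability of the other color. These objects depend on the distribution of $S$, not on its outcome.

*The predictions often fail.* Call $\tau$ *large* if $|U_\tau|\ge\sqrt n/16$. In each derivation the remaining fragments color at most $n/2$ vertices, so those of large type color at least $n/2$. Let $Z_\tau$ count the vertices of $U_\tau^\circ$ on which $S$ disagrees with $T_\tau$.

By Lemma 6, we may apply Lemma 4 to $U_\tau^\circ$ for every large $\tau$. By (1) and a union bound, the probability that some large $\tau$ has $Z_\tau\le|U_\tau|/144$ is at most $1/4$ before conditioning. By Lemma 3 it is at most $1/2$ after conditioning. Since $\mathbb E[Z_\tau\mid\tau\text{ occurs}]=\sum_{v\in U_\tau^\circ}e_\tau(v)$, we obtain
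$$\mathbb E\sum_{\substack{\tau\text{ large}\\ \tau\text{ occurs}}}\ \sum_{v\in U_\tau^\circ}e_\tau(v)\ =\ \mathbb E\sum_{\substack{\tau\text{ large}\\ \tau\text{ occurs}}}Z_\tau\ \ge\ \frac12\cdot\frac n2\cdot\frac1{144}\ =\ \frac n{576}. \tag{2}$$

*The resampled cut is cheap.* In the derivation of $S$, replace each fragment by an independent sample from $\nu_\tau$, where $\tau$ is its type. The result is a derivation of a cut $S'$. It is a bisection because types record the number of white vertices.

Both the old and the new derivation have expected price
$$\sum_\tau\Pr[\tau\text{ occurs}]\cdot\mathbb E_{\nu_\tau}[\text{price of the fragment}].$$
Soundness therefore gives
$$\mathbb E\,\mathrm{cut}(S')\ \le\ \mathbb E\,P(S')\ \le\ \mathbb E\,P(S)\ \le\ m/2500. \tag{3}$$

*The resampled cut is expensive.* Fix $S$, and consider an edge $uv$ whose endpoints lie in different fragments, of types $\tau$ and $\sigma$. The new colors of $u$ and $v$ are independent. Conditioning on either one shows that the edge is cut with probability at least
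$$\max\{e_\tau(u),e_\sigma(v)\}\ \ge\ \tfrac12\big(e_\tau(u)+e_\sigma(v)\big).$$
Each core vertex meets at least $D/4$ such edges. Summing over edges and using (2),
$$\mathbb E\,\mathrm{cut}(S')\ \ge\ \frac12\cdot\frac D4\cdot\frac n{576}\ =\ \frac m{2304},$$
which contradicts (3).

Hence (1) is false. Since $s\ge n\ge16$, we get $s^4\ge16s^3>\exp(q^{w/6}/10^4)$. Finally, $q^{w/6}\ge q^{\delta d/24}=n^{\delta/24}$. $\square$

**Proof.** (of Corollary 2). Let $m$ be the number of edges of $K_2^d$, and put $\delta=\epsilon/(5000\alpha)\ge8/d$ and $W=\delta m/\epsilon$. Add to the hypercube a complete graph with equal weights, scaled so that it contributes $W$ to every bisection. Then $W\le b\le W+m/d\le2W$.

A bisection that cuts at most $\delta m$ hypercube edges has total cost at most $(1+\epsilon)b$. It is therefore charged at most $2\alpha W=m/2500$. Shifting the output by $-W$ gives a sound program for the hypercube to which Theorem 1 applies. $\square$

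### 3.4 Unpredictability

**Proof.** (of Lemma 4). Let $\theta=2q^{-w/6}$, and call a subcube $C$ *light* if $|C\cap A|\le\theta|A|$. Let $\lambda_x$ be the fraction of the $B$ subcubes through $x$ that are light. We first show that the average of $\lambda_x$ over $A$ is at least $1/6$. This is trivial if $\theta\ge1$, so assume $\theta<1$.

Let $x$ be uniform in $A$. Since $d\ge42$,
$$H(x_1,\dots,x_{d-1})\ \ge\ (d/2-1)\log q-\log48\ \ge\ (d/3)\log q .$$
Let $I$ be a uniform $w$-subset of $\{1,\dots,d-1\}$. Shearer's inequality [CGFS86] says that the average of $H(x_I)$ is at least a fraction $w/(d-1)$ of the joint entropy. Thus $\mathbb E_IH(x_I)\ge(w/3)\log q$.

For fixed $I$, let $\mu_I$ be the probability that the subcube specified by $x_I$ is light. At most $1/\theta$ values of $x_I$ specify subcubes that are not light. First revealing whether the subcube is light, we get
$$H(x_I)\ \le\ 1+\log(1/\theta)+\mu_Iw\log q\ =\ (1/6+\mu_I)\,w\log q .$$
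Hence $\mathbb E_x\lambda_x=\mathbb E_I\mu_I\ge1/6$.

Now condition on the selection of all subcubes that are not light. The probability that an odd number of light subcubes through $x$ is selected equals
$$\tfrac12\big(1-(1-1/B)^{\lambda_xB}\big),$$
which lies in $[\lambda_x/4,\,1/2]$. Whatever $T(x)$ is, $S$ disagrees with it with probability at least $\lambda_x/4$. So the number $Z$ of disagreements in $A$ has $\mathbb EZ\ge|A|/24$.

Reveal the selection bits $\xi_C$ of the light subcubes one at a time. Changing $\xi_C$ changes $Z$ by at most $a_C=|C\cap A|\le\theta|A|$. The increments of the Doob martingale of $Z$ are therefore $(\xi_C-p)\Delta_C$, where $\Delta_C$ depends only on earlier bits and $|\Delta_C|\le a_C$. Moreover,
$$\sum_{C\text{ light}}p\,a_C^2\ \le\ p\cdot\theta|A|\cdot B|A|\ =\ \theta|A|^2/2 .$$
Take $t=1/(48\theta|A|)$. Applying $e^y\le1+y+y^2$, valid for $|y|\le1$, to each increment gives
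$$\mathbb Ee^{-t(Z-\mathbb EZ)}\le\exp(t^2\theta|A|^2/2).$$
By Markov's inequality,
$$\Pr\big[Z\le|A|/48\big]\ \le\ \exp\Big(-\frac{t|A|}{48}+\frac{t^2\theta|A|^2}2\Big)\ =\ \exp\Big(-\frac{q^{w/6}}{9216}\Big).$$
This holds under every conditioning, and the lemma follows. $\square$

## 4 Constructing small programs

In this section we prove Theorem 2. Section 4.1 turns a space of functions into a program. Section 4.2 finds a fractional partition whose parts have suitable spaces of low dimension, and Section 4.3 rounds it. For a cut $S$, let $f_S$ equal $1$ on $S$ and $-1$ elsewhere.

### 4.1 Charging against a list

**Lemma 7** *Let $F$ be a space of real functions on a nonempty set $U\subseteq V$, of dimension at most $R$. There is a program with output scope $U$ and size $O(|U|(n+1)^R)$ whose value $P_U$ satisfies, for all cuts $S$ and all $g\in F$,*
$$\mathrm{cut}_U(S)\ \le\ P_U(S)\ \le\ \mathrm{cut}_U(S)+2\sum_{v\in U}\deg(v)\big(f_S(v)-g(v)\big)^2 .$$

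**Proof.** The sets $T_g=\{v\in U:g(v)\ge0\}$, for $g\in F$, have VC dimension at most $R$. By the Sauer–Shelah lemma there are at most $(n+1)^R$ of them. For each such set $T$, define
$$L_T(S)=\mathrm{cut}_U(T)+\sum_{v\in(S\triangle T)\cap U}\deg(v).$$
This is linear in the colors of $S$, so $O(|U|)$ gates compute it. Let $P_U=\min_TL_T$.

The sum of degrees is at least $|\mathrm{cut}_U(S)-\mathrm{cut}_U(T)|$. Also, $|f_S(v)-g(v)|\ge1$ wherever $S$ and $T_g$ disagree. Both inequalities follow. $\square$

On Hamming graphs one part suffices.

**Proposition 8** *For $\alpha\ge64$, the graph $K_q^d$ has a program of loss $\alpha$, without slack, and of size $\exp(O(R\log n))$. Here $R=n^{O(\log\alpha/\alpha)}$ if $q=2$, and $R=n^{O(1/\alpha)}$ if $q\ge d$.*

**Proof.** The Laplacian has eigenvalue $jq$ with multiplicity $\binom dj(q-1)^j$. Let $F$ be the span of the eigenspaces with $j\le k=\lfloor8d/(\alpha-1)\rfloor$. The projection $g$ of $f_S$ onto $F$ satisfies
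$$\sum_v(f_S(v)-g(v))^2\le\frac{4\,\mathrm{cut}(S)}{q(k+1)}.$$
All degrees are below $dq$, so Lemma 7 with $U=V$ gives loss at most $1+8d/(k+1)\le\alpha$. The dimension of $F$ is $\sum_{j\le k}\binom dj=n^{O(\log\alpha/\alpha)}$ if $q=2$. It is at most $(dq)^k\le n^{2k/d}$ if $q\ge d$. $\square$

### 4.2 A fractional decomposition

Assume $m>0$, as otherwise Theorem 2 is trivial. Define the probability measure $\pi(v)=(\deg(v)+2m/n)/(4m)$, and note that $\pi(v)\ge1/(2n)$. For functions $f$ and $z\ge0$ on $V$, put
$$\mathcal E(f)=\frac1{4m}\sum_{uv\in E}c_{uv}(f(u)-f(v))^2,\qquad \mathcal E_z(f)=\frac1{4m}\sum_{uv\in E}c_{uv}\sqrt{z(u)z(v)}\,(f(u)-f(v))^2 .$$
For a probability measure $\nu$, write $\nu(z)$ for the mean of $z$, and $\mathrm{Ent}_\nu(z)=\nu(z\ln z)-\nu(z)\ln\nu(z)$.

**Lemma 9** *For every $\gamma>0$ there are finitely many nonzero functions $z_i\ge0$ with $\sum_iz_i\equiv1$ and the following properties. Let $a_i=\pi(z_i)$ and $\nu_i=z_i\pi/a_i$.*

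*(a) $\sum_i\mathcal E(\sqrt{z_i})\le\gamma\ln(2n)$.*

*(b) $\mathcal E_{z_i}(f)/a_i\ge\gamma\,\mathrm{Ent}_{\nu_i}(f^2)$ for every $i$ and every $f$.*

**Proof.** The function $J(z)=\mathcal E(\sqrt z)-\gamma\,\mathrm{Ent}_\pi(z)$ is continuous and positively homogeneous of degree one on the nonnegative orthant. Let $J^*(z)$ be the infimum of $\sum_iJ(z_i)$ over finite decompositions $z=\sum_iz_i$ into nonnegative functions. On the simplex, $J^*$ is the convex envelope of $J$. So $J^*$ is finite and sublinear, and the infimum is attained by Carathéodory's theorem. Choose an optimal decomposition of the constant function $\mathbf 1$, omitting zero terms.

We have $\sum_iJ(z_i)\le J(\mathbf 1)=0$. Also $\mathrm{Ent}_\pi(z_i)\le a_i\ln(2n)$, because $z_i(v)/a_i\le1/\pi(v)\le2n$. Since $\sum_ia_i=1$, this proves (a).

The point $\mathbf 1$ is interior to the orthant, so $J^*$ has a supporting linear functional $W$ there. Thus $W\le J^*\le J$ and $W(\mathbf 1)=\sum_iJ(z_i)$. It follows that $J-W$ is nonnegative and vanishes at every $z_i$.

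Fix $i$, drop the index, and put $\psi=\sqrt z$. We use the identity
$$(\psi_uf_u-\psi_vf_v)^2=\psi_u\psi_v(f_u-f_v)^2+(\psi_u-\psi_v)(\psi_uf_u^2-\psi_vf_v^2).$$
For $h\ge0$ on the support of $z$, we also have
$$\mathrm{Ent}_\pi(zh)=a\,\mathrm{Ent}_\nu(h)+\pi\big(hz\ln(z/a)\big).$$
Taking $f=\sqrt h$, these give
$$0\ \le\ (J-W)(zh)\ =\ \mathcal E_z(\sqrt h)-\gamma a\,\mathrm{Ent}_\nu(h)+\Lambda(h), \tag{4}$$
where $\Lambda$ is linear in $h$.

The function in (4) attains its minimum at the interior point $h=\mathbf 1$. The first two terms on the right have zero gradient there, so $\Lambda=0$. This proves (b) for $f\ge0$. The general case follows from $\mathcal E_z(|f|)\le\mathcal E_z(f)$. $\square$

The form $\mathcal E_{z_i}/a_i$ is the Dirichlet form of a reversible continuous-time Markov chain on the support of $z_i$, with stationary measure $\nu_i$. Let $L_i$ be the corresponding positive semidefinite operator on $L^2(\nu_i)$. Let $F_i$ be the span of its eigenfunctions with eigenvalue at most $\delta$.

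**Lemma 10** *For $0<\delta\le1/2$, we have $\dim F_i\le n^{\delta}(2/\delta)^{\delta/(2\gamma)}$.*

**Proof.** We use Gross's hypercontractivity theorem for finite reversible chains [DS96, Theorem 3.5]. It states that the inequality in Lemma 9(b) implies $\|e^{-tL_i}g\|_\kappa\le\|g\|_2$ whenever $2\le\kappa\le1+e^{4\gamma t}$. Norms are taken with respect to $\nu_i$.

Let $\kappa=2/\delta$ and $t=\ln\kappa/(4\gamma)$. Every $f\in F_i$ equals $e^{-tL_i}g$ for some $g$ with $\|g\|_2\le e^{\delta t}\|f\|_2$. Hence $\|f\|_\kappa\le M\|f\|_2$, where $M=\kappa^{\delta/(4\gamma)}$.

Let $\phi_1,\phi_2,\dots$ be an orthonormal basis of $F_i$, and put $k(v)=\sum_j\phi_j(v)^2$. The function $f=\sum_j\phi_j(v)\phi_j$ has $f(v)=\|f\|_2^2=k(v)$. Therefore $\nu_i(v)^{1/\kappa}k(v)\le M\sqrt{k(v)}$, and
$$\dim F_i=\sum_v\nu_i(v)k(v)\ \le\ M^2\sum_v\nu_i(v)^{1-2/\kappa}\ \le\ M^2n^{2/\kappa}.\qquad\square$$

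### 4.3 Combining the parts

**Proof.** (of Theorem 2). Take $\delta=32/\alpha$ and $\gamma=\eta^2/(64\ln(2n))$. By Lemma 10, every $F_i$ has dimension at most $R=n^{O(\log\alpha/(\alpha\eta^2))}$.

We round the fractional partition by the method of Kleinberg and Tardos [KT02]. Repeatedly choose an index $i$ and a threshold in $[0,1]$ uniformly, and put in $U_i$ every unassigned vertex $v$ for which $z_i(v)$ exceeds the threshold. Then $\Pr[v\in U_i]=z_i(v)$. By considering the first round that assigns $u$ or $v$, we see that these two vertices are separated with probability at most
$$\sum_i|z_i(u)-z_i(v)|\ \le\ 2\Big(\sum_i\big(\sqrt{z_i(u)}-\sqrt{z_i(v)}\big)^2\Big)^{1/2}.$$
Let $X$ be the weight of the edges between different parts. By Cauchy–Schwarz and Lemma 9(a),
$$\mathbb EX\le4m\sqrt{\gamma\ln(2n)}=\eta m/2.$$

Apply Lemma 7 to each nonempty $U_i$ and the restriction of $F_i$ to it, and let $Q(S)=X+\sum_iP_{U_i}(S)$. This is a program of size $O(n(n+1)^R)$, and $Q(S)\ge\mathrm{cut}(S)$ for every cut.

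Fix $S$, and let $g_i$ be the projection of $f_S$ onto $F_i$ in $L^2(\nu_i)$. By the definition of $F_i$,
$$a_i\|f_S-g_i\|_2^2\le\mathcal E_{z_i}(f_S)/\delta.$$
Since $\sum_i\sqrt{z_i(u)z_i(v)}\le1$, we have $\sum_i\mathcal E_{z_i}(f_S)\le\mathcal E(f_S)=\mathrm{cut}(S)/m$. Using $\deg(v)\le4m\pi(v)$, we obtain
$$\mathbb EQ(S)\ \le\ \frac{\eta m}2+\mathrm{cut}(S)+8m\sum_ia_i\|f_S-g_i\|_2^2\ \le\ \frac{\eta m}2+\Big(1+\frac8\delta\Big)\mathrm{cut}(S).$$
As $1+8/\delta\le\alpha/2$, Markov's inequality gives $Q(S)\le\alpha\cdot\mathrm{cut}(S)+\eta m$ with probability at least $1/2$.

Let $P$ be the minimum of $n+1$ independent copies of $Q$. A union bound over the $2^n$ cuts shows that, with positive probability, $P$ satisfies this inequality for all of them. $\square$

## 5 Networks of small treewidth

In this section we prove Theorem 3. Domination forces a network of small treewidth to carry a large flow from $V$ to a small set of its vertices. These vertices are too few to predict even a single random coordinate.

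Here $n=t2^d$ and $m=nd/2$. Put $L=\epsilon d/2$.

**Lemma 11** *In a dominating network $N$ of treewidth at most $2^{(1-\epsilon)d}-1$, there is a set $X$ of at most $n2^{-L}$ vertices such that every vertex of $V$ can simultaneously send $L$ units of flow to $X$, with the edge weights as capacities.*

**Proof.** Let $r=2^{d-L}$, and root a tree decomposition of $N$ of minimum width. Repeatedly choose a lowest node whose subtree contains more than $r$ remaining vertices of $V$. Add its bag to $X$, and remove the subtree and the vertices in it. There are at most $n/r$ steps, so $|X|\le2^{(1-\epsilon)d}n/r=n2^{-L}$. Every component of $N-X$ contains at most $r$ vertices of $V$.

Let $A$ be a set of vertices of $N$ that avoids $X$. Its boundary weight is the sum of the boundary weights of the sets $A\cap K$, over the components $K$ of $N-X$. By domination and Lemma 6, each term is at least
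$$\mathrm{cut}(A\cap K\cap V)\ \ge\ (d-\log r)\,|A\cap K\cap V| .$$
So $A$ has boundary weight at least $L|A\cap V|$, and the max-flow min-cut theorem gives the flow. Vertices of $V\cap X$ use paths of length zero. $\square$

**Proof.** (of Theorem 3). In each copy of the hypercube, independently choose a uniform coordinate and a uniform bit. Color white the vertices that have this bit in this coordinate. The resulting cut $S$ is a bisection of cost $m/d$.

Fix a network $N$, and decompose the flow of Lemma 11 into paths. Let $\varphi(A,x)$ be the amount sent from $A\subseteq V$ to $x\in X$, and discard those $x$ that receive nothing. Every path whose ends have different colors crosses the cut. However $X$ is colored, it follows that
$$N(S)\ \ge\ Y(S):=\sum_{x\in X}\min\{\varphi(S,x),\varphi(V\setminus S,x)\}\ \ge\ \sum_{x\in X}\frac{\varphi(S,x)\,\varphi(V\setminus S,x)}{\varphi(V,x)} .$$
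Choose $x$ with probability $\varphi(V,x)/(nL)$. Then choose $u$ and $u'$ independently, each with probability proportional to the flow it sends to $x$. The last sum equals $nL/2$ times the probability that $S$ separates $u$ from $u'$.

Fix $0<\beta<1/2$ whose binary entropy is at most $\epsilon/4$. Call two vertices *close* if they lie in the same copy at distance at most $\beta d$. Each vertex is close to at most $2^{L/2}$ vertices, and each of those sends at most $L$ units to $x$. Hence
$$\Pr[u,u'\text{ are close}]\ \le\ \sum_{x\in X}\frac{\varphi(V,x)}{nL}\cdot\frac{2^{L/2}L}{\varphi(V,x)}\ \le\ 2^{-L/2}\ \le\ \frac12 .$$
The random cut $S$ separates any pair that is not close with probability at least $\beta$. Therefore $\mathbb EY(S)\ge nL\beta/4=\epsilon\beta m/4$. Averaging over the distribution of networks proves (a).

Changing the choice made in one copy changes $Y$ by at most $L2^d$. McDiarmid's bounded differences inequality [McD89] gives
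$$\Pr\big[Y(S)\le nL\beta/8\big]\ \le\ \exp\Big(-\frac{2(nL\beta/8)^2}{t(L2^d)^2}\Big)\ =\ e^{-\beta^2t/32}.$$
A union bound over the list proves (b). Both parts hold with $c=\min\{\epsilon\beta/8,\ \beta^2/32\}$. $\square$
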